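\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{tikz}
\usepackage{hyperref}

\newcommand{\scomm}{\ensuremath{\mathcal{S}_{\text{COMM}}}}
\newcommand{\scomp}{\ensuremath{\mathcal{S}_{\text{COMP}}}}
\renewcommand{\labelitemi}{$\bullet$}

\begin{document}
\title{Data Transfers with Limited Memory: A Short Proof of NP-Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Data Transfers with Limited Memory}
\institute{}
\maketitle

\begin{abstract}
A processor can hide the cost of fetching data by computing in the meantime, provided that its memory has room for the incoming data. Kumar, Eyraud-Dubois and Krishnamoorthy showed that it is NP-complete to decide whether a set of independent, non-preemptive tasks can meet a target makespan in this setting. In this article, we give a shorter proof of their theorem. It establishes NP-completeness in the strong sense, with the memory requirement of each task equal to its communication time. The reduction starts from Bin Packing, creates one task per item and one task per bin, and leaves the input numbers unchanged. The tasks which represent items have no data to transfer. A scaled version of the same instance shows that the result also holds when all durations are positive.

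\keywords{Communication Scheduling \and Limited Memory \and Flow Shop \and Bin Packing \and NP-Completeness.}
\end{abstract}

\section{Introduction}
\label{sec:intro}

On a machine with several memory nodes, the input of a task often has to be fetched before the task can run. A runtime system tries to perform these transfers while other tasks are being computed. However, fetched data occupies memory until its task completes, so the capacity of the memory limits how much overlap can be obtained.

Kumar, Eyraud-Dubois and Krishnamoorthy~\cite{kumar} model this situation as the data transfer problem $DT$. Their main theorem~\cite[Theorem~2]{kumar} states that $DT$ is NP-complete, and their reduction from 3-Partition yields this in the strong sense. We prove the same result from the following remark. Tasks which fill the whole memory have to run one after the other, and each of them leaves the processor free while its data is in transit. These free periods are bins, and tasks with no input data are items to be packed in them. The contributions of this article are:

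\begin{itemize}
\item A proof that $DT$ is strongly NP-complete, with two kinds of tasks and no modification of the input numbers
\item A variant of this proof in which all communication and computation times are positive
\end{itemize}

Section~\ref{sec:related} reviews earlier proofs and identifies the ideas that we take from them. Section~\ref{sec:problem} defines the problem and presents the proof, followed by its variant. Section~\ref{sec:conclusion} concludes.

\section{Related Work}
\label{sec:related}

Problem $DT$ is a 2-machine flow shop with a storage constraint. Without this constraint, Johnson's rule~\cite{johnson} solves it in polynomial time. Papadimitriou and Kanellakis~\cite{papadimitriou} proved NP-completeness when the buffer between the machines holds a bounded number of jobs. The model in which a job holds storage equal to the length of its first operation was studied before~\cite{kumar} for multimedia prefetching, where Lin et al.~\cite{lin} proved strong NP-hardness. Gu et al.~\cite{gu} obtained strong NP-hardness with a prescribed order on one machine, and Zinder et al.~\cite{zinder} classified subproblems with general storage requirements. The theorem is thus well established, and our contribution concerns only its proof. We cite~\cite{lin,gu,zinder} for their results and have not examined their proofs. Our comparison is with the two proofs described next.

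The reduction of Kumar et al.~\cite{kumar} uses four kinds of tasks: items, large tasks, an opening task and a closing task. It pads the input numbers and gives both resources the same load. The proof rules out idle time, examines how a schedule has to begin, and then observes that the large tasks exclude each other from memory and, with the opening and closing tasks, cover the whole schedule. We keep this last observation, and choose an instance for which it is the only step needed. Kononov et al.~\cite{kononov} also balance the loads and rule out idle time, and then track the lag between the two machines. Their aim is to show hardness for large capacities. They reduce from a variant of Partition, which gives NP-hardness in the ordinary sense.

Cutting the time of a machine into slots with tasks whose position is forced is a classical technique, and Garey and Johnson~\cite{garey} call such tasks enforcers. Representing each number by a job with a single nonzero operation is familiar from the hardness proof for the 3-machine flow shop~\cite{gjs,pinedo}. We use both ideas.

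\section{Data Transfer Problem Formulation}
\label{sec:problem}

We use the model and notation of~\cite{kumar}. Each task $i$ is first transferred over a link for $CM_i$ time units, and is later computed on a processor for $CP_i$ time units. A schedule specifies the start times of these two operations, $\scomm(i)\ge 0$ and $\scomp(i)\ge\scomm(i)+CM_i$. Operations cannot be interrupted, and each of the two resources performs at most one operation at a time. Task $i$ is \emph{active} during the interval
\[
\bigl[\,\scomm(i),\ \scomp(i)+CP_i\,\bigr),
\]
and it holds $CM_i$ units of memory while it is active. Hardness for this choice of memory requirements implies hardness for proportional or arbitrary ones.

\medskip
\noindent\textbf{Problem $DT$}: The input consists of nonnegative integers $CM_i$ and $CP_i$ for each task, an integer capacity $C$ and an integer target $L$. A schedule is \emph{feasible} if the active tasks never hold more than $C$ units of memory. Does some feasible schedule complete all tasks by time $L$?
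\medskip

Durations equal to zero are allowed, as they are in the reduction of~\cite{kumar}. Memory can be reused at the instant of its release, as it is in the reduction and the linear program of~\cite{kumar}, although the definition there is written with closed intervals. Section~\ref{sec:positive} shows that the result depends on neither convention.

\subsection{Finite Memory}
\label{sec:main}

\begin{theorem}\label{th:main}
Problem $DT$ is NP-complete in the strong sense.
\end{theorem}

\begin{proof}
A schedule serves as a certificate for membership in NP, since memory usage only has to be tested when a transfer starts.\footnote{Start times can be written with polynomially many bits. With $N$ tasks, keep their integer parts and replace the $k$-th smallest distinct nonzero fractional part by $k/(2N+1)$. As durations are integers, this preserves all comparisons among start times, end times, $0$ and $L$, and these comparisons determine whether the schedule is a solution.} For hardness, we reduce from the following problem. It contains 3-Partition as a special case and is strongly NP-complete~\cite{garey}.

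\medskip
\noindent\textbf{Bin Packing Problem}: Given positive integers $a_1,\dots,a_n$, $b$ and $m\le n$, can the items $1,\dots,n$ be distributed among $m$ bins so that the sizes $a_i$ in each bin add up to at most $b$?
\medskip

We create one task $K_j$ per bin and one task $A_i$ per item, as specified in Table~\ref{tab:tasks}. There are at most $2n$ tasks, and all numbers are polynomially bounded in those of the Bin Packing instance. We divide $[0,L)$ into $m$ consecutive \emph{rounds} of length $b+1$.

\begin{table}[htb]
\centering
\begin{tabular}{|c|c|c|}
\hline
Task & Communication time (= memory) & Computation time\\ \hline
$K_1,\dots,K_m$ & $b$ & $1$\\ \hline
$A_i$, $1\le i\le n$ & $0$ & $a_i$\\ \hline
\end{tabular}

\smallskip
Capacity $C=b$, \quad target $L=m(b+1)$
\smallskip
\caption{Instance of $DT$ built from a Bin Packing instance.}
\label{tab:tasks}
\end{table}

\begin{figure}[htb]
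\centering
\begin{tikzpicture}[xscale=0.72,yscale=0.65,thick]
\draw[->] (-0.2,0) -- (13,0) node[below] {$t$};
\draw (0,0) -- (0,2);
\draw[dashed,gray] (0,1) -- (13,1);
\node[left] at (0,1.5) {Comm.};
\node[left] at (0,0.5) {Comp.};
\draw[fill=green!30] (0,1) rectangle (5,2);   \node at (2.5,1.5) {$K_1$};
\draw[fill=green!30] (5,0) rectangle (6,1);   \node at (5.5,0.5) {$K_1$};
\draw[fill=green!30] (6,1) rectangle (11,2);  \node at (8.5,1.5) {$K_2$};
\draw[fill=green!30] (11,0) rectangle (12,1); \node at (11.5,0.5) {$K_2$};
\draw[fill=blue!20] (0,0) rectangle (5,1);    \node at (2.5,0.5) {items of bin 1};
\draw[fill=blue!20] (6,0) rectangle (10.2,1); \node at (8.1,0.5) {items of bin 2};
\node at (12.6,0.5) {$\cdots$};
\draw[<->,thin] (0,-0.3) -- node[below] {$b$} (5,-0.3);
\draw[<->,thin] (5,-0.3) -- node[below] {$1$} (6,-0.3);
\draw[<->,thin] (6,-0.3) -- node[below] {$b$} (11,-0.3);
\draw[<->,thin] (11,-0.3) -- node[below] {$1$} (12,-0.3);
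\end{tikzpicture}
\caption{The first two rounds of a schedule.}
\label{fig:rounds}
\end{figure}

Suppose that a packing exists. At the start of round $j$, we perform the empty transfers of the items of bin $j$. During the next $b$ time units, we compute these items while transferring $K_j$, and we compute $K_j$ in the last unit (Figure~\ref{fig:rounds}). Only $K_j$ holds memory in round $j$, so this schedule is feasible, and it ends at time $L$.

Conversely, consider a feasible schedule which ends by time $L$. Each of the $m$ tasks $K_j$ holds the whole memory during an interval of length at least $b+1$. These intervals are disjoint and $L=m(b+1)$, so they are exactly the $m$ rounds, and the last unit of every round is spent computing a task $K_j$. The processor is left with $m$ separate slots of length $b$. Each $A_i$ is computed within one slot, hence the slots form a packing.
\qed
\end{proof}

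The schedule built from a packing uses the same order of tasks on both resources, whereas the converse applies to all schedules. The theorem therefore also holds when a common order is required.

\subsection{Special Case: Positive Durations}
\label{sec:positive}

The proof of Theorem~\ref{th:main} is complete, but one may wonder whether empty transfers are essential to the result. They are not, because a transfer of length $1$ plays the same role once the sizes are scaled up.

\begin{proposition}\label{prop:positive}
Problem $DT$ remains strongly NP-complete when all communication and computation times are positive. This is also true if a task is still counted as active at the instant when its computation ends.
\end{proposition}

\begin{proof}
Membership in NP holds as before. Given a Bin Packing instance, we set $q=n+m+1$ and use the instance of Table~\ref{tab:positive}, whose numbers are again polynomially bounded.

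\begin{table}[htb]
\centering
\begin{tabular}{|c|c|c|}
\hline
Task & Communication time (= memory) & Computation time\\ \hline
$K_1,\dots,K_m$ & $qb$ & $1$\\ \hline
$A_i$, $1\le i\le n$ & $1$ & $qa_i$\\ \hline
\end{tabular}

\smallskip
Capacity $C=qb+n$, \quad target $L=m(qb+1)+q-1$
\smallskip
\caption{Scaled instance with positive durations.}
\label{tab:positive}
\end{table}

Given a packing, we handle the bins one after the other. For bin $j$, we transfer its items, compute them during the transfer of $K_j$, compute $K_j$, and wait for one time unit. The total time is $n+m(qb+2)=L$. Under either convention, tasks of different bins are never active together, so at most $qb+n$ units of memory are in use.

Conversely, consider a feasible schedule which ends by time $L$. Since $2qb>C$, no two tasks $K_j$ are active together. Removing their computations from $[0,L)$ leaves $m+1$ slots, the last of which may be empty, of total length $mqb+q-1$. Each of the first $m$ slots contains the transfer of a task $K_j$, and so has length at least $qb$. Consequently, each of them has length less than $q(b+1)$, and the last slot has length less than $q$. The computation of $A_i$ takes $qa_i$ time units within one slot. Hence the last slot contains no item, and the integers $a_i$ in any other slot add up to at most $b$.
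\qed
\end{proof}

\section{Conclusion and Perspectives}
\label{sec:conclusion}

We have shown that the strong NP-completeness of the data transfer problem follows from a direct encoding of Bin Packing, with identical tasks which fill the memory and tasks which need none. The argument which recovers a packing from a schedule never uses the exclusivity of the link, so the same proof applies when several transfers can proceed at full speed simultaneously. It does rely on tasks which occupy more than half of the memory. Kononov et al.~\cite{kononov} proved NP-hardness even when any three tasks fit in memory together, and it would be interesting to find an equally direct argument in that case.

\end{document}
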